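# On the Undecidability of Testability in Context-Specific Missing Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many assumptions about missing data say that a missingness indicator is independent of some variables given others, among units with specified values of other indicators. We prove that no algorithm decides whether a finite set of such context-specific independences constrains the observed data law for some choice of finite state spaces. This holds although every assumption used is true when data are missing completely at random, no variable is permanently hidden, and only seven substantive variables are mentioned. Hence the untestable models of this kind cannot be enumerated, and there is no computable bound on the number of categories needed to refute a testable one. For fixed state spaces the question is decidable, but it is NP-hard even for binary variables. Undecidability also holds for ordinary conditional independences when the set of possible missingness patterns is part of the model.

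## 1 Introduction

Inference from incomplete data rests on assumptions about why values are missing. Some of these assumptions can be refuted by the data, the best known being missingness completely at random (MCAR) [Berrett and Samworth, 2023]. Others are compatible with every observed law on a finite state space. Examples are missingness at random (MAR) [Gill et al., 1997], the permutation model [Robins, 1997], and the no self-censoring model [Shpitser, 2016, Sadinle and Reiter, 2017]. An analyst who wants to check a model must first know which kind it is.

This question has been approached from two sides. On the testable side, Mohan and Pearl [2014] gave sufficient conditions for an independence in a missingness graph to be testable. Nabi and Bhattacharya [2023] showed that these conditions are not necessary, and found further implications in the form of Verma constraints and odds-ratio restrictions.

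On the untestable side, large families of models have been built by letting one missingness pattern borrow conditional laws from others [Little, 1993, Sadinle and Reiter, 2018, Chen, 2022]. Saki and Faghihi [2026] proved that, on finite alphabets, the permutation model is the only missing data DAG model that leaves the observed and target laws unrestricted and identifies the target law. For a fixed finite state space, Simas et al. [2026] characterize the testability of any model through the closure of its set of observed laws.

One may hope that the two sides will meet in a complete criterion. A natural language for such a criterion consists of the statements

$$R_k \perp\!\!\!\perp X_A \mid X_B,\ R_C=r_C, \tag{1}$$

where $X$ denotes the substantive variables and $R$ their missingness indicators. This language expresses MAR, the permutation and no self-censoring models, and both sequential models of Nabi and Bhattacharya. We show that it admits no complete, effective criterion. Our contributions are the following.

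1. It is undecidable whether a finite set of statements (1) is testable for some finite state spaces (Theorem 2). The models in the proof have no equality constraints, so Verma constraints and parameter counts do not separate the testable ones from the others.
2. If all variables are binary, deciding testability is NP-hard (Theorem 3).
3. If the possible missingness patterns are specified, testability is undecidable for ordinary conditional independences (Corollary 2).

The closest negative results concern different problems. Implication among conditional independences is undecidable [Li, 2023, Kühne and Yashfe, 2022], and deciding causal non-identifiability under context-specific independence is NP-hard [Tikka et al., 2019]. In an implication problem, one considers only laws that satisfy the premises. An untestable model must accommodate every observed law, and we do not use those results.

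Our last step follows Hatami and Norine [2011], who combined Hilbert's tenth problem with an extremal inequality that singles out the integers. The use of power sums of eigenvalues for this purpose is due to Blekherman et al. [2024]. The new ingredient is a translation of such inequalities into assumptions about missingness (Theorem 1). Proofs are given in the appendix.

## 2 Notation and Preliminaries

Let $X=(X_1,\dots,X_K)$ have finite, nonempty state spaces $\mathfrak X_1,\dots,\mathfrak X_K$, with values labeled $0,1,2,\dots$. Let $R_k=1$ if $X_k$ is recorded and $R_k=0$ otherwise. A value of $R$ is a *pattern*. The *full law* is $p(X,R)$. The *observed law* is the law of $R$ together with the recorded entries of $X$. A law is *positive* if all its cells have positive probability.

A *restriction* is a statement (1), with $A\cap B=\emptyset$ and $k\notin C$. Writing $E_i=\{R_k=i,\ R_C=r_C\}$, it means that

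$$p(x_A,x_B,E_0)\,p(x_B,E_1)=p(x_A,x_B,E_1)\,p(x_B,E_0)\quad\text{for all }x_A,x_B. \tag{2}$$

Thus $X_A$ given $X_B$ has the same law on $E_0$ and $E_1$, wherever both laws are defined. A restriction never names a value of a substantive variable, and it holds whenever $R\perp\!\!\!\perp X$.

Conditioning on whatever was recorded for $X_j$ amounts to two contexts: $R_j=1$ with $j\in B$, and $R_j=0$ with $j\notin B$. This puts the permutation and sequential models in the form (1). For positive laws, MAR is equivalent to

$$R_j\perp\!\!\!\perp X_j\mid X_{-j}\qquad\text{and}\qquad R_{-j}\perp\!\!\!\perp X_j\mid X_{-j},\ R_j=0,\qquad\text{for all }j,$$

and the chain rule splits the second statement into restrictions.

For a finite set $\Sigma$ of restrictions, let $\mathcal O(\Sigma)$ be the set of observed laws generated by full laws satisfying $\Sigma$. We call $\Sigma$ *testable on given state spaces* if $\mathcal O(\Sigma)$ omits some observed law. We call it *testable* if this happens for some finite state spaces, and *untestable* otherwise.

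By (2), $\mathcal O(\Sigma)$ is a continuous image of a compact set, so it is closed. It therefore contains every observed law as soon as it contains the positive ones. Closedness also gives the definition its statistical meaning. Every law outside $\mathcal O(\Sigma)$ can be consistently distinguished from the model by level-$\alpha$ tests, and no law inside it can [Simas et al., 2026, Theorem 1].

We use three classical results.

- No algorithm decides whether a polynomial with integer coefficients has a zero in the positive integers [Matiyasevich, 1970].
- The first-order theory of the ordered field of real numbers is decidable [Tarski, 1951].
- It is NP-hard to decide whether a graph has a cut with at least $k$ edges [Garey et al., 1976].

## 3 New Insights into What Restrictions Can Express

Consider a pattern in which two variables $U$ and $W$ are missing. Suppose it borrows the law of $U$ given $W$ from one donor pattern, and the marginal law of $U$ from another. Either assumption alone is untestable. Together they require the second donor's law of $U$ to be a mixture of the first donor's conditional laws. For binary $U$ this is an inequality. A similar constraint appears in Example 3 of Simas et al. [2026].

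The donors may themselves be patterns whose laws were assembled from borrowed pieces. Forming a joint law multiplies probabilities, and taking a margin sums them. A network of patterns can therefore carry out a long calculation before an inequality is checked. Three obstacles stand between this observation and a proof.

First, the data supply all the borrowed laws. A conditional law intended as a logical AND may be anything at all, and an untestable model must fit the data regardless. Pooling two patterns confines the relevant conditional laws to a line segment. We then represent each number as a difference of two points on that segment. The unknown offsets cancel, and the arbitrariness of the arithmetic operations reduces to one nonnegative scale factor.

Second, multiplication requires independent draws, but a restriction cannot assert independence between substantive variables. We use restrictions that independent draws always satisfy, and that force independence for one particular observed law. One law suffices to prove testability.

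Third, undecidability requires integers. These arise as ranks of matrices indexed by the categories of two variables.

## 4 Testability and Its Computational Limits

Throughout, write $Y=(X_1,\dots,X_7)=(Z_1,Z_2,Z_3,T,U,V,W)$ and $Z=(Z_1,Z_2,Z_3)$. The remaining variables enter our restrictions only through their indicators, and their state spaces are arbitrary.

### 4.1 Systems of borrowed laws

A *table* is a probability law for $Y$. A *system* is a finite collection of unknown tables, some designated as *inputs*, together with finitely many rules of the forms

$$P(Y_A\mid Y_B)=P'(Y_A\mid Y_B)\quad\text{wherever both sides are defined}, \tag{E}$$

$$P=(1-\gamma)P'+\gamma P''. \tag{M}$$

Each rule (M) has its own weight $\gamma$. *Data* for the system specify the input tables and a value in $(0,1)$ for each weight. They are *positive* if all input tables are positive. A *solution* assigns values to the other tables so that all rules hold.

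**Lemma 1.** *From a system one can compute, in polynomial time, a number $K$ and a set $\Sigma$ of restrictions mentioning no substantive variables other than $Y$, with the following properties on all finite state spaces.*

*(i) There is a continuous map from positive observed laws $q$ to positive data, which sends the uniform law to data with uniform input tables. If the data assigned to $q$ have a solution in positive tables, then $q$ is generated by a positive full law satisfying $\Sigma$.*

*(ii) If some data, not necessarily positive, have no solution, then $\Sigma$ is testable on these state spaces.*

### 4.2 From inequalities to missingness assumptions

Fix finitely many function symbols, each with a possibly empty set of arguments among $Z_1,Z_2,Z_3$. A *formula* is built from these symbols and the constant $1$ by addition, subtraction, multiplication, and conditional expectations $\mathbb E[\,\cdot\mid Z_S]$ for $S\subseteq\{1,2,3\}$.

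An *interpretation* consists of a product law $\omega=\omega_1\otimes\omega_2\otimes\omega_3$ for $Z$ and a $[0,1]$-valued function for each symbol. We use two kinds.

- An interpretation is *interior* if $\omega$ is positive and all functions take values in $(0,1)$.
- It is *$N$-regular* if $\omega$ is uniform on $\{0,\dots,N-1\}^3$ and no function is identically $0$ or identically $1$ on the whole state space of its arguments.

**Theorem 1.** *From a formula $F$ one can compute, in polynomial time, a set $\Sigma_F$ of restrictions mentioning no substantive variables other than $Y$, with the following properties on all finite state spaces.*

*(i) There is a continuous map $\iota$ from positive observed laws to interior interpretations, which sends the uniform law to an interpretation with constant functions. If $\mathbb E[F]\ge0$ under $\iota(q)$, then $q$ is generated by a positive full law satisfying $\Sigma_F$.*

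*(ii) Suppose each variable in $Y$ has at least $\max(N,2)$ values. If $\mathbb E[F]<0$ under some $N$-regular interpretation, then $\Sigma_F$ is testable on these state spaces.*

A universally valid inequality thus gives an untestable model, and a regular counterexample makes the model testable.

### 4.3 Undecidability

**Theorem 2.** *From a nonconstant polynomial $D\in\mathbb Z[t_1,\dots,t_m]$ one can compute a finite set $\Sigma_D$ of restrictions, mentioning only seven substantive variables, such that the following hold on finite state spaces.*

*(a) If $D$ has no zero in $\{1,\dots,|\mathfrak X_1|\}^m$, then every positive observed law is generated by a positive full law satisfying $\Sigma_D$.*

*(b) If $D(n_1,\dots,n_m)=0$ for positive integers $n_i$, then $\Sigma_D$ is testable whenever each of the seven variables has more than $n_1\cdots n_m$ values.*

*(c) If $D(1,\dots,1)\ne0$, then $\mathcal O(\Sigma_D)$ contains a neighborhood of the uniform observed law.*

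*In particular, $\Sigma_D$ is testable if and only if $D$ has a zero in the positive integers. Testability of finite sets of restrictions is therefore undecidable.*

**Remark 1.** Part (a) produces positive full laws, while part (b) excludes all full laws for an open set of observed laws. The conclusion is therefore unchanged if positivity is added to the model. It is also unchanged if all variables must have the same number of categories.

**Remark 2.** The condition in (c) can be checked directly, so undecidability persists among polynomials satisfying it. For these, every polynomial identity that holds on $\mathcal O(\Sigma_D)$ holds for all observed laws.

**Corollary 1.** *The testable sets of restrictions are recursively enumerable, and the untestable ones are not. There is no computable function $d(K)$ such that every testable set of restrictions on $K$ variables is testable with at most $d(K)$ categories per variable.*

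Every sound, effective catalog of untestable models in the language (1) is therefore incomplete.

### 4.4 Extensions to binary variables and ordinary independences

Fixing the state spaces restores decidability, but not tractability.

**Theorem 3.** *Deciding whether a finite set of restrictions is testable on binary state spaces is NP-hard.*

The contexts in (1) can be dropped when some patterns are known to be impossible, as happens with skip rules in a questionnaire.

**Corollary 2.** *The following problem is undecidable. We are given a set $\mathcal S$ of patterns containing the complete-case pattern, and finitely many ordinary independences $R_k\perp\!\!\!\perp X_A\mid X_B,R_l$. Is every observed law supported on $\mathcal S$, on all finite state spaces, generated by a full law satisfying these independences?*

## 5 Illustrations

Take $D(t)=t-n$ with $n\ge2$. The model $\Sigma_D$ fits every observed law when $X_1$ has fewer than $n$ categories. It can be refuted once each of the seven variables has $n+1$ categories. The assumptions are identical in the two cases.

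A small polynomial can make this threshold very large. The least positive zero of $t_1^2-61t_2^2-1$ has $t_1=1{,}766{,}319{,}049$. The corresponding model is testable, yet it fits every observed law for which $X_1$ has fewer categories than this. Checking a model on small tables therefore cannot certify that it is untestable.

## 6 Conclusions

Graphical criteria, Verma constraints and sequential constructions settle testability for important families of missing data models. We have shown that no effective method settles it for all independences between indicators and variables within contexts defined by other indicators, when the numbers of categories are finite but unbounded. Complete criteria must restrict the assumptions or the state spaces.

The models we construct use many indicators, and we do not claim that they identify the target law. Our results also do not establish undecidability for missing data DAGs, or for ordinary independences when all patterns are possible. Whether the reduction can be carried out within DAGs with hidden variables is a natural next question.

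# Appendix

Appendix A embeds systems of tables into missingness patterns. Appendix B builds the system for a formula and proves Theorem 1. Appendix C proves the remaining results.

## A Proof of Lemma 1

Call the variables outside $Y$ *controls*, and call a pattern *blank* if all of $Y$ is missing. Let $P_r$ be the law of $Y$ given $R=r$. If two patterns of positive probability differ only in coordinate $k$, then the restriction

$$R_k\perp\!\!\!\perp Y_A\mid Y_B,\ R_{-k}=r_{-k}$$

is exactly rule (E) for their tables.

We create patterns in stages, adding controls as needed. A new control is recorded in all patterns created earlier, so a pattern in which it is missing is new. The contexts are written out after all controls have been added.

**Tables.** Give each table its own control. Represent the table by the blank pattern in which this is the only missing control.

**Rules (E).** To link distinct blank patterns $r$ and $r'$, add a control $\ell$. Form a path from $r$ by making $\ell$ missing, changing the other controls one at a time to agree with $r'$, and making $\ell$ recorded again. All interior patterns are new. On every step but the last, require equality of the entire tables. On the last step, impose the desired rule (E). These restrictions say exactly that the interior tables equal $P_r$ and that (E) holds between $P_r$ and $P_{r'}$.

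**Rules (M).** Add controls $\ell,\ell',\ell''$. For $i,j\in\{0,1\}$, let $r^{ij}$ be the blank pattern with $(R_\ell,R_{\ell'},R_{\ell''})=(0,i,j)$ and all other controls recorded. Using links as above, require

$$P_{r^{00}}=P',\qquad P_{r^{01}}=P'',\qquad P_{r^{10}}=P_{r^{11}}=P.$$

Impose $R_{\ell'}\perp\!\!\!\perp Y$ in the context that fixes all indicators except $R_{\ell'},R_{\ell''}$ at their common values in these four patterns. If the observed law is $q$, this is rule (M) with

$$\gamma=\frac{q(R=r^{01})}{q(R=r^{00})+q(R=r^{01})}. \tag{3}$$

**Inputs.** Let $r^0$ be the pattern of an input table. For $j=1,\dots,7$, obtain $r^j$ from $r^0$ by recording $X_1,\dots,X_j$. Between $r^{j-1}$ and $r^j$, impose (E) with $A=\{j,\dots,7\}$ and $B=\{1,\dots,j-1\}$. These are the neighboring-case restrictions of Thijs et al. [2002].

This completes $\Sigma$, which has polynomial size.

*Proof of (i).* Let $q$ be positive. For an input table, let $q_j$ be the observed law of $(X_1,\dots,X_j)$ in pattern $r^j$. Assign to this input the value

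$$Q=\prod_{j=1}^7q_j(x_j\mid x_{<j}),$$

and assign the weights (3). These data are positive and continuous in $q$. The input tables are uniform when $q$ is uniform.

Suppose these data have a positive solution. Use it for the blank patterns created above, and put

$$P_{r^j}=q_j(x_{\le j})\prod_{l>j}q_l(x_l\mid x_{<l}).$$

Then $P_{r^0}=Q$, and all restrictions hold. Each assigned table agrees with $q$ on its recorded coordinates.

To obtain a full law, draw a record from $q$. If its pattern has an assigned table, draw the missing part of $Y$ from that table, given the recorded part of $Y$. Fill all remaining missing entries uniformly. The resulting law is positive, generates $q$, and satisfies $\Sigma$.

*Proof of (ii).* Take data without a solution. Choose an observed law in which every pattern has positive probability, the ratios (3) are the given weights, and each $q_j$ is the corresponding margin of the given input $Q$. This is possible because different rules (M) and different inputs use different patterns.

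Suppose a full law satisfying $\Sigma$ generates this observed law. For each input, $P_{r^7}=Q$. If $P_{r^j}=Q$, then $P_{r^{j-1}}$ has the same margin as $Q$ on $X_{<j}$, and the same conditional law of the other variables wherever that margin is positive. Hence $P_{r^{j-1}}=Q$, and by induction $P_{r^0}=Q$. The tables of the blank patterns then solve the system, a contradiction. ∎

## B Proof of Theorem 1

We construct a system and examine each part of it in two situations.

- For arbitrary **positive data**, we exhibit a positive solution.
- For **ideal data**, chosen from a given $N$-regular interpretation, we determine what every solution must satisfy. Here each variable in $Y$ has at least $\max(N,2)$ values.

When we exhibit a table, variables we do not mention are uniform and independent of the rest.

The first two inputs are $Q^0$ and $Q^1$. For $t\in[0,1]$, put

$$\mu_t=(1-t)Q^0(U)+tQ^1(U).$$

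For ideal data, $Q^i$ is the point mass at $(i,\dots,i)$, so $\mu_t$ is the Bernoulli law with mean $t$.

### B.1 A product law for $Z$

Introduce a table $\Omega$. For each $j\in\{1,2,3\}$, introduce inputs $S_j,S_j'$ and tables $\Omega_j,\Omega_j'$, with the rules

$$\Omega_j(Z)=\Omega(Z),\qquad \Omega_j(T\mid Z_j)=S_j(T\mid Z_j),$$

$$\Omega_j'(Z_{-j},T)=\Omega_j(Z_{-j},T),\qquad \Omega_j'(Z_j\mid T)=S_j'(Z_j\mid T),\qquad \Omega_j'(Z)=\Omega(Z).$$

**Positive data.** Drawing $T$ from $S_j(T\mid Z_j)$ and then a new $Z_j$ from $S_j'(Z_j\mid T)$ defines a Markov chain with positive transitions. Its stationary law $\omega_j$ is unique, positive, and continuous in the data. Put $\omega=\omega_1\otimes\omega_2\otimes\omega_3$. The rules are satisfied by

$$\Omega(Z)=\omega,\qquad \Omega_j=\omega(Z)\,S_j(T\mid Z_j),\qquad \Omega_j'=\Omega_j(Z_{-j},T)\,S_j'(Z_j\mid T).$$

**Ideal data.** Under $S_j$, let $Z_j$ be uniform on its state space and let $T=(Z_j+1)\bmod N$. Under $S_j'$, let $T$ be uniform on $\{0,\dots,N-1\}$ and let $Z_j=T$.

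In every solution, $T=(Z_j+1)\bmod N$ under $\Omega_j$, and hence $Z_j=T$ under $\Omega'_j$. Thus $\Omega(Z)$ is invariant under replacing any one coordinate $Z_j$ by $(Z_j+1)\bmod N$. It must be the uniform law on $\{0,\dots,N-1\}^3$, which we again denote by $\omega$.

### B.2 Gates

A *gate* with arguments $Y_B$, where $Y_B$ does not include $U$, consists of new inputs $I^0,I^1$ and new tables $G^0,G^1,G$. Its rules are

$$G^i(U)=Q^i(U),\qquad G^i(Y_B)=I^i(Y_B)\quad(i=0,1),\qquad G=(1-\gamma)G^0+\gamma G^1.$$

**Positive data.** Make $U$ and $Y_B$ independent under each $G^i$. Then

$$G(U\mid Y_B)=\mu_{g(Y_B)},\qquad g=\frac{\gamma I^1(Y_B)}{(1-\gamma)I^0(Y_B)+\gamma I^1(Y_B)}\in(0,1). \tag{4}$$

**Ideal data.** Let $g$ be a prescribed $[0,1]$-valued function that is not identically $0$ or $1$. Let $\nu$ be the uniform law of $Y_B$, and choose

$$\gamma=\mathbb E_\nu g,\qquad I^1(Y_B)=g\nu/\gamma,\qquad I^0(Y_B)=(1-g)\nu/(1-\gamma).$$

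Since $U=i$ under $G^i$, every solution has $G(Y_B)=\nu$ and $G(U\mid Y_B)=\mu_{g(Y_B)}$.

Introduce one gate for each function symbol of $F$. For positive data, the functions (4) and the law $\omega$ form an interior interpretation. Composing with the map in Lemma 1 defines $\iota$. It is continuous, and its functions are constant when the inputs are uniform. For ideal data, use the functions of the given $N$-regular interpretation.

Introduce three more gates $G_\varphi,G_\alpha,G_\beta$, with functions $\varphi(V,W)$, $\alpha(V)$ and $\beta(W)$. For ideal data, take

$$\varphi=\mathbf 1\{V=W=1\},\qquad \alpha=\mathbf 1\{V=1\},\qquad \beta=\mathbf 1\{W=1\}.$$

Next introduce tables $H^0,H^1,H$ with the rules

$$H^i(V,W)=G_\varphi(V,W)\quad(i=0,1),\qquad H=(1-\gamma)H^0+\gamma H^1,$$

$$H^0(U\mid V)=G_\alpha(U\mid V),\qquad H^1(U\mid W)=G_\beta(U\mid W).$$

For positive data, take $H^0(U\mid V,W)=\mu_{\alpha(V)}$ and $H^1(U\mid V,W)=\mu_{\beta(W)}$. For ideal data, take $\gamma=1/2$. The same two conditional laws are then forced, because they are point masses. In both situations $H(V,W)$ is positive, and

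$$H(U\mid V,W)=\mu_{\psi(V,W)},\qquad \psi(v,w)=(1-\gamma)\alpha(v)+\gamma\beta(w). \tag{5}$$

### B.3 Conditionally independent draws

To *build* a table $P$, first impose $P(Z)=\Omega(Z)$. Then add some of $U,V,W$, one at a time, as follows.

Let $O$ be the next variable, and partition the variables already present into $Y_B$ and $Y_J$. To *draw $O$ given $Y_B$ from a donor $P'$*, introduce a new table $\widetilde P$ and the rules

$$P(O\mid Y_B)=P'(O\mid Y_B),\qquad \widetilde P(O)=Q^0(O),$$

$$\widetilde P(Y_B,Y_J)=P(Y_B,Y_J),\qquad \widetilde P(Y_J\mid O,Y_B)=P(Y_J\mid O,Y_B).$$

The purpose of these rules is to obtain

$$P(O\mid Y_B,Y_J)=P'(O\mid Y_B). \tag{6}$$

**Positive data.** Define $P$ by (6), and let $\widetilde P$ be the product of $P(Y_B,Y_J)$ and $Q^0(O)$. The first three rules hold by construction. Both sides of the fourth equal $P(Y_J\mid Y_B)$.

**Ideal data.** Suppose that $P'(O\mid y_B)$ is defined and concentrated on $\{0,1\}$ whenever $P(y_B)>0$. Fix such a $y_B$. Under $\widetilde P$ we have $O=0$, so

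$$\widetilde P(Y_J\mid O=0,y_B)=P(Y_J\mid y_B).$$

The fourth rule now gives

$$P(O=0,Y_J\mid y_B)=P(O=0\mid y_B)\,P(Y_J\mid y_B).$$

This identity is also true when $P(O=0\mid y_B)=0$. By the first rule, $O\in\{0,1\}$ under $P$, so subtraction gives the same identity for $O=1$. Hence every solution satisfies (6).

### B.4 Signals

Introduce one more input $\Lambda$. For ideal data, $U$ is uniform under $\Lambda$ and $V=W=\mathbf 1\{U=1\}$. In both situations define

$$\lambda_t(v)=\sum_u\mu_t(u)\,\Lambda(V=v\mid U=u),\qquad \lambda_t'(w)=\sum_u\mu_t(u)\,\Lambda(W=w\mid U=u),$$

$$\Phi(s,t)=\sum_{v,w}\lambda_s(v)\lambda_t'(w)\varphi(v,w),\qquad \Psi(s,t)=\sum_{v,w}\lambda_s(v)\lambda_t'(w)\psi(v,w).$$

Both $\Phi$ and $\Psi$ map $[0,1]^2$ into $[0,1]$. The laws $\lambda_t,\lambda_t'$ are affine in $t$, and $\psi$ is additive by (5). Therefore

$$\Phi(s,t)=c_0+c_1s+c_2t+c\,st,\qquad \Psi(s,t)=a_0+as+bt,\qquad |a|\le1, \tag{7}$$

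with coefficients depending on the data. For ideal data, $\Phi(s,t)=st$ and $\Psi(s,t)=(s+t)/2$.

A *signal* is an expression built from $0$, $1$ and the function symbols of $F$ by the operations $\Phi$, $\Psi$ and $\mathbb E[\,\cdot\mid Z_S]$. Its value is a function of $Z$ with values in $[0,1]$. For each signal $f$ that we need, we build one table $P_f$ such that

$$P_f(Z)=\omega,\qquad P_f(U\mid Z)=\mu_{f(Z)}. \tag{8}$$

The construction is recursive.

- For $0$ or $1$, draw $U$ from $Q^0$ or $Q^1$, with no conditioning variables.
- For a function symbol, draw $U$ given its arguments from its gate.
- For $\mathbb E[f\mid Z_S]$, draw $U$ given $Z_S$ from $P_f$. Then (8) holds because $\mu_t$ is affine in $t$.
- For $\Phi(f,f')$ or $\Psi(f,f')$, build three tables.
  1. In $P_f^V$, draw $U$ given $Z$ from $P_f$, and then $V$ given $U$ from $\Lambda$. This gives $P_f^V(V\mid Z)=\lambda_{f(Z)}$.
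  2. Build $P_{f'}^W$ in the same way, so that $P_{f'}^W(W\mid Z)=\lambda'_{f'(Z)}$.
  3. In the last table, draw $V$ given $Z$ from $P_f^V$, and $W$ given $Z$ from $P_{f'}^W$. Then draw $U$ given $(V,W)$ from $G_\varphi$ for $\Phi$, or from $H$ for $\Psi$.

In the last table, (6) makes $V$ and $W$ independent given $Z$, and (8) follows from the definitions of $\Phi$ and $\Psi$.

For ideal data, every draw meets the condition in B.3. The gates, $H$ and $\Lambda$ have full support on the conditioning variables used, and all built tables share the law $\omega$ of $Z$. By induction, all borrowed conditional laws are concentrated on $\{0,1\}$. Thus (8) holds in the exhibited solution for positive data, and in every solution for ideal data.

### B.5 Exact arithmetic

**Lemma 2.** *For every formula $F'$ one can compute signals $f^+,f^-$ and even integers $u,v\ge0$ such that*

$$f^+-f^-=(ab)^u(abc)^v\,F' \tag{9}$$

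*for every interpretation and all operations of the form (7). The number of distinct subexpressions needed is polynomial in the length of $F'$.*

*Proof.* Define

$$s\oplus t=\Psi\big(\Psi(0,s),\Psi(t,0)\big)=a_0(1+a+b)+ab\,(s+t).$$

Using the two unknown coefficients in opposite orders gives $s$ and $t$ equal weights, as in von Neumann's [1951] procedure for a biased coin.

Let the pairs $(f^+,f^-)$ and $(h^+,h^-)$ have differences $\Delta_f$ and $\Delta_h$. By (7), the following pairs have the stated differences.

| Pair | Difference |
|---|---|
| $(f^-,\ f^+)$ | $-\Delta_f$ |
| $(\mathbb E[f^+\mid Z_S],\ \mathbb E[f^-\mid Z_S])$ | $\mathbb E[\Delta_f\mid Z_S]$ |
| $(f^+\oplus h^+,\ f^-\oplus h^-)$ | $ab\,(\Delta_f+\Delta_h)$ |
| $\big(\Phi(f^+,h^+)\oplus\Phi(f^-,h^-),\ \Phi(f^+,h^-)\oplus\Phi(f^-,h^+)\big)$ | $abc\,\Delta_f\Delta_h$ |

The pairs $(1,0)$ and $(g,0)$ represent the constant $1$ and a symbol $g$, with $u=v=0$. Adding the pair $(0,0)$ raises $u$ by one. Multiplying by the pair $(1,0)$ raises $v$ by one. We can therefore equalize exponents before each addition, and (9) follows by induction on the formula. At the end, raise the exponents to even values.

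For a formula of length $n$, all exponents are $O(n)$. Each operation, with its adjustment of exponents, creates $O(n)$ new subexpressions. ∎

### B.6 The final comparison

Apply Lemma 2 to the formula $\mathbb E[F]$. The difference $\Delta=f^+-f^-$ is then constant in $Z$, and

$$\Delta=\kappa\,\mathbb E[F],\qquad \kappa=(ab)^u(abc)^v\ge0,\qquad |\Delta|\le1.$$

For ideal data, $\kappa>0$. Put $e^\pm=f^\pm\oplus0$, so that $e^+-e^-=ab\,\Delta$. Build $P^V_{e^-}$ and $P_{\Psi(e^+,0)}$ as in B.4. Complete the system with a table $P^*$ and the rules

$$P^*(V)=P^V_{e^-}(V),\qquad P^*(U\mid V,W)=H(U\mid V,W),\qquad P^*(U)=P_{\Psi(e^+,0)}(U). \tag{10}$$

**Positive data with $\mathbb E[F]\ge0$.** The number $\eta=a^2\Delta$ lies in $[0,1]$. Under $P^*$, let $V\sim\lambda_{\mathbb E[e^-]}$ and $W\sim\lambda'_\eta$ be independent, and draw $U$ from $H(U\mid V,W)$. This table is positive and satisfies the first two rules. Its law of $U$ is $\mu_t$, where

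$$t=a_0+a\,\mathbb E[e^-]+b\eta=a_0+a\big(\mathbb E[e^-]+ab\,\Delta\big)=\mathbb E[\Psi(e^+,0)].$$

By (8), the third rule holds too. The whole system therefore has a positive solution, and Lemma 1(i) proves part (i) of the theorem.

**Ideal data.** In any solution, (5), (8) and (10) give

$$\tfrac12\mathbb E[e^+]=P^*(U=1)=\tfrac12P^*(V=1)+\tfrac12P^*(W=1)\ge\tfrac12\mathbb E[e^-].$$

Since $ab=1/4$ and $\kappa>0$, this implies $\mathbb E[F]\ge0$. If $\mathbb E[F]<0$, there is no solution, and Lemma 1(ii) proves part (ii).

The system has polynomial size by Lemma 2. ∎

## C Proofs of the Remaining Results

### C.1 Integers from power sums

**Lemma 3.** *Let $\theta_1,\dots,\theta_d\ge0$ be not all zero. Put*

$$p_k=\sum_j\theta_j^k,\qquad t=\frac{p_1^2}{p_2},\qquad \varepsilon=t^2\Big(\frac{p_1p_3}{p_2^2}-1\Big).$$

*Then $\varepsilon\ge0$, and $|t-n|\le2\sqrt\varepsilon$ for some $n\in\{1,\dots,d\}$. If exactly $n$ of the $\theta_j$ are nonzero and these are equal, then $t=n$ and $\varepsilon=0$.*

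*Proof.* Set $u_j=\theta_jp_1/p_2$. Then

$$\sum_j u_j=\sum_j u_j^2=t,\qquad \sum_j u_j^3=t\,\frac{p_1p_3}{p_2^2}.$$

Hence $\sum_j u_j(1-u_j)^2=\varepsilon/t$, so $\varepsilon\ge0$.

Let $n$ be the number of indices with $u_j>1/2$. The equality of the first two sums implies $\max_j u_j\ge1$, so $n\ge1$. For every $u\ge0$ we have $|u-\mathbf 1\{u>1/2\}|\le2u|1-u|$. The Cauchy–Schwarz inequality gives

$$|t-n|\le2\sum_j u_j|1-u_j|\le2\Big(\sum_j u_j\Big)^{1/2}\Big(\sum_j u_j(1-u_j)^2\Big)^{1/2}=2\sqrt\varepsilon.$$

The last assertion follows by substitution. ∎

### C.2 Proof of Theorem 2

Take function symbols $g_0(Z_2,Z_3)$ and $g_i(Z_1,Z_2)$ for $i=1,\dots,m$. For each $i$, define the formulas

$$M_i=\mathbb E[g_ig_0\mid Z_1,Z_3],$$

$$M_i'=\mathbb E\Big[\ \mathbb E[M_ig_0\mid Z_1,Z_2]\cdot\mathbb E[M_ig_i\mid Z_2,Z_3]\ \Big|\ Z_1,Z_3\Big],$$

$$p_{1i}=\mathbb E[M_i^2],\qquad p_{2i}=\mathbb E[M_iM_i'],\qquad p_{3i}=\mathbb E[(M_i')^2].$$

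Under any interpretation, view a function of $(Z_j,Z_k)$, with $j<k$, as the kernel of an operator from $L^2(\omega_k)$ to $L^2(\omega_j)$. Write $\circ$ for composition and $*$ for the adjoint. Since $\omega$ is a product law,

$$M_i=g_i\circ g_0,\qquad M_i'=(M_i\circ g_0^*)\circ(g_i^*\circ M_i)=M_i\circ M_i^*\circ M_i.$$

The expectation of a product of two kernels is the trace inner product of their operators. Thus $p_{ki}$ is the sum of the $k$th powers of the eigenvalues of $M_i\circ M_i^*$, for $k=1,2,3$. These eigenvalues are nonnegative, and there are at most $|\mathfrak X_1|$ of them.

When every $M_i$ is nonzero, define $t_i$ and $\varepsilon_i$ as in Lemma 3. Let $\delta$ be the degree of $D$, and let $\|D\|$ be the sum of the absolute values of its coefficients. Put

$$L(t)=\delta\,\|D\|\Big(1+\sum_i t_i\Big)^{\delta},\qquad \Theta=4D(t)^2+16L(t)^2\sum_i\varepsilon_i-1.$$

Clearing denominators shows that

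$$F=\Theta\cdot\prod_i p_{2i}^{\,2\delta+4}$$

is a polynomial in the $p_{ki}$ with integer coefficients. It is therefore a formula. It is constant in $Z$, and it has the sign of $\Theta$ whenever all $M_i$ are nonzero. Define $\Sigma_D=\Sigma_F$.

**(a)** Consider an interior interpretation. Every $M_i$ is then a positive function. We show that $\Theta\ge0$.

This is immediate if $16L(t)^2\sum_i\varepsilon_i\ge1$. Otherwise, Lemma 3 gives $n\in\{1,\dots,|\mathfrak X_1|\}^m$ with

$$\max_i|t_i-n_i|<\frac1{2L(t)}\le\frac12.$$

On the segment from $t$ to $n$, every coordinate lies between $0$ and $1+\sum_it_i$. The absolute values of the partial derivatives of $D$ therefore sum to at most $L(t)$ there. Hence $|D(t)-D(n)|\le1/2$.

By assumption $D(n)$ is a nonzero integer. So $|D(t)|\ge1/2$, and again $\Theta\ge0$. Theorem 1(i) now applies to every positive observed law.

**(b)** Put $N=n_1\cdots n_m$, and let $\omega$ be uniform on $\{0,\dots,N-1\}^3$. Take

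$$g_0=\mathbf 1\{Z_2=Z_3\},\qquad g_i=\mathbf 1\{Z_1<N,\ Z_2<N,\ Z_1\equiv Z_2 \ (\mathrm{mod}\ n_i)\}.$$

Each variable has more than $N$ values, so this interpretation is $N$-regular.

The operator $M_i$ is a positive multiple of the orthogonal projection onto functions of the residue modulo $n_i$. Thus $M_i\circ M_i^*$ has exactly $n_i$ nonzero eigenvalues, all equal. Lemma 3 gives $t_i=n_i$ and $\varepsilon_i=0$, so $\Theta=-1$. Theorem 1(ii) proves testability.

**(c)** At the uniform observed law, $\iota$ gives constant positive functions. Each $M_i$ then has rank one, so $t_i=1$ and $\varepsilon_i=0$. Hence

$$\Theta=4D(1,\dots,1)^2-1\ge3.$$

By continuity, $F>0$ under $\iota(q)$ for all nearby $q$, and Theorem 1(i) applies.

Parts (a) and (b), together with closedness of $\mathcal O(\Sigma_D)$, give the stated equivalence. Undecidability follows from Matiyasevich's theorem. ∎

### C.3 Proof of Corollary 1

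On fixed state spaces, (2) makes testability a first-order sentence over the real numbers, so it is decidable. Running through all sets of restrictions and all finite state spaces enumerates the testable sets. An enumeration of the untestable sets would then decide testability. So would a computable bound $d(K)$, since only finitely many state spaces would need checking. Both contradict Theorem 2. ∎

### C.4 Proof of Theorem 3

Take a graph with vertices $1,\dots,m$ and edge set $\mathcal E$, and an integer $1\le k\le|\mathcal E|$. Use function symbols $g_1,\dots,g_m$ without arguments, and let

$$F=k-1-\sum_{\{i,j\}\in\mathcal E}(g_i+g_j-2g_ig_j).$$

The sum is the expected size of a random cut that places each vertex $i$ on one side with probability $g_i$, independently.

If every cut has fewer than $k$ edges, then $F\ge0$ under every interpretation. By Theorem 1(i), $\Sigma_F$ is untestable.

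Otherwise $F\le-1$ at some vertex of $[0,1]^m$, and hence $F<0$ at some point of $(0,1)^m$. That point gives a $1$-regular interpretation. By Theorem 1(ii), $\Sigma_F$ is testable on binary state spaces. The construction takes polynomial time. ∎

### C.5 Proof of Corollary 2

Start from $\Sigma_D$. For each of its restrictions (1), add two variables with indicators $R_l$ and $R_{k'}$. Let $\mathcal S$ consist of all patterns that satisfy, for each restriction,

$$R_l=0\iff R_C=r_C,\qquad\qquad R_{k'}=0\iff(R_C=r_C\text{ and }R_k=0).$$

Every context in Appendix A sets some indicator to $0$, so $\mathcal S$ contains the complete-case pattern.

Replace each restriction by the ordinary independence $R_{k'}\perp\!\!\!\perp X_A\mid X_B,R_l$. On $R_l=1$ this is vacuous, because $R_{k'}=1$. On $R_l=0$ it is the original restriction.

An observed law supported on $\mathcal S$ projects to an observed law of the original variables. If the projection has a full law satisfying $\Sigma_D$, draw the original missing values from that law given the original record, and fill the new missing values arbitrarily. The result satisfies the new independences.

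Conversely, every original observed law extends to one supported on $\mathcal S$. Any full law that generates the extension and satisfies the new independences projects to one satisfying $\Sigma_D$.

The answer to the problem in the corollary is therefore yes exactly when $\Sigma_D$ is untestable, and Theorem 2 applies. ∎
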